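# When Are the Noodles Done? Termination of Stabilization for Word Equations with Regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cook can tell whether the noodles will ever be done; a string solver cannot. The stabilization algorithm of Blahoudek et al. solves word equations with regular constraints by refining the languages of variables, and on unsatisfiable inputs it may refine forever. We ask on which inputs it stops, and show that this is undecidable, already for two fixed equations in which only the regular constraints vary. This holds for both published variants of the algorithm, every fair order of refinements, and the usual automata reductions (merging, pruning, DFA minimisation). The running time on terminating inputs thus has no computable bound, although satisfiability is in PSPACE. For the variant with the full inclusion test, we also give two exact characterisations. First, a system is refuted by every refinement rule iff it is unstable modulo some finite monoid, which is again undecidable. Second, without regular constraints and without state reduction, a system is refuted iff it has no solution in finite or two-ended infinite words, which is decidable in PSPACE.

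## 1 Introduction

Satisfiability of word equations with regular constraints is in PSPACE [5], but practical string solvers rely on incomplete procedures. One of the most successful is the stabilization algorithm of Blahoudek et al. [1], the main procedure of Z3-Noodler [2]. It keeps an automaton for every variable and reads an equation as a pair of language inclusions. A violated inclusion is repaired by *noodlification*, a case split that shrinks the languages on its left.

The algorithm terminates on chain-free constraints [1,3], and its shortest-word variant terminates on all satisfiable ones. On $xa=x\wedge x\in a^+$ it runs forever. Between these cases lie many systems that are not chain-free and are refuted nevertheless. It is natural to look for the fragment that describes them exactly, and to ask how long one must wait for a refutation.

In this work, we show that no such fragment is decidable and that no computable waiting time is long enough. This holds for every fair order of refinements and for a class of automata reductions that includes the simulation quotient used in [1] (Theorem 1). It does not follow from the hardness of the logic: our inputs are all unsatisfiable for an obvious reason, and what is undecidable is whether the algorithm notices. Pruning by lengths, suggested in [1] as a remedy for divergence, does not change this.

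We then study the variant with the full inclusion test in more detail. Its termination depends on how the cases are split, so we identify the systems that are refuted *however* they are split. They are those that have no stable assignment modulo some finite monoid (Theorem 2), and this class is undecidable too (Theorem 3). Without regular constraints and without state reduction, the situation is different. The algorithm then fails to refute exactly the systems that have a solution when a variable may also stand for an infinite word with a beginning and an end, and this is decidable (Theorem 4).

## 2 Overview

We first explain the idea of Theorem 1 on the system

$$y=aay\ \wedge\ k=py\ \wedge\ k=apy\ \wedge\ y\in(aa)^+\ \wedge\ p\in\{a,aa\}.$$

For either value of $p$, the second and third equations give $|k|$ opposite parities. As long as $p$ keeps both values, however, the languages of $py$ and $apy$ differ only in their shortest word. If the three equations are refined together, every round removes a few short words and the process never ends. Once $p$ is split, the next round finds a contradiction.

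We control the split by a further equation, the *fuse*:

$$p\#z=rv\ \wedge\ r\in\{a\#,aa\#\}.$$

While $z$ and $v$ have the same language, both inclusions of the fuse hold and the algorithm leaves it alone. When a shortest word of $z$ is missing from $v$, the fuse is noodlified, and this splits $p$.

It remains to make the languages of $z$ and $v$ evolve so that they eventually differ iff a given weighted automaton fails to be nonnegative. To keep all refinements in step under any schedule, we join the other equations by separators into a single one, the *engine*.

## 3 Preliminaries

*Strings and automata.* We write $L^{\min}$ for the set of shortest words of $L$. An *ideal* of $\Sigma^*$ is a nonempty language $J$ with $\Sigma^*J\Sigma^*=J$; two ideals intersect in an ideal. Automata are nondeterministic, and DFAs are trimmed. An automaton is *pointed* if it has one initial and one final state. We write $L(q,q')$ for the language of paths from $q$ to $q'$.

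*String constraints.* A *system* $\Phi$ is a conjunction of equations $s=t$ between nonempty terms over variables, with a regular constraint for each variable. Each occurrence of a letter in a term abbreviates a fresh variable with a two-state automaton. An automata assignment $\mathsf{Aut}$ gives each variable an $\epsilon$-free automaton and defines a *language assignment* $L$. Both extend to terms by concatenation, which for automata adds $\epsilon$-transitions from final to initial states. $L$ is *feasible* if no $L(x)$ is empty, and it *refines* $L'$ if $L(x)\subseteq L'(x)$ for all $x$. A string assignment $\nu$ is *under* $L$ if $\nu(x)\in L(x)$ for all $x$.

*Inclusion graphs.* We use the graph built by Algorithm 1 of [1]. That algorithm repeatedly removes an equation $s=t$ in which every variable of $t$ occurs only once in the equations not yet removed, and creates the single node $s\subseteq t$. Every remaining equation gives both nodes $s\subseteq t$ and $t\subseteq s$. There is an edge from $s\subseteq t$ to $s'\subseteq t'$ iff $s$ and $t'$ share a variable.

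*Reductions.* The *plain reduction* of an automaton removes $\epsilon$-transitions and trims the result. In the removal, a state inherits the letter transitions and the finality of the states it reaches by $\epsilon$-paths. A *standard reduction* continues from there in one of two ways:

1. it repeatedly merges two states or deletes a state or a transition, each step preserving the language and being followed by trimming; or
2. it returns the minimal DFA.

Quotients by simulation or bisimulation are of the first kind.

*Noodlification.* To refine a node $s\subseteq t$ with $s=x_1\cdots x_n$, let $\mathcal B$ be a reduction of $\mathsf{Aut}(t)$. A *noodle* chooses, for each $i<n$, a final state of $\mathsf{Aut}(x_i)$, an initial state of $\mathsf{Aut}(x_{i+1})$, and a state $q_i$ of $\mathcal B$. Its $i$-th *piece* is the trimmed product of $\mathsf{Aut}(x_i)$, between the chosen states, with $\mathcal B$, between $q_{i-1}$ and $q_i$. The first piece keeps all initial states, and the last keeps all final states. Each variable of $s$ receives the product of the pieces of its occurrences, and infeasible results are dropped. The resulting assignments $L'$, the *children* of $L$, have two properties.

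- **(R1)** $L'$ is feasible, refines $L$, agrees with $L$ outside $s$, and satisfies $L'(s)\subseteq L(t)$.
- **(R2)** Every $\nu$ under $L$ with $\nu(s)\in L(t)$ is under some child.

*The algorithm.* The procedure `propagate` explores a tree breadth-first. A vertex holds an assignment and a worklist; the root holds the input automata and all nodes. If the worklist is empty, the answer is SAT. Otherwise a node $s\subseteq t$ is removed from it and the *test* $L(s)\subseteq L(t)$ is made. If the test passes, the assignment is kept. If it fails, the node is refined, its successors are added to the worklist, and the computation branches over the children. The answer is UNSAT when the tree is exhausted. The variant `propagate`$_{\min}$ tests $L(s)^{\min}\subseteq L(t)$ instead. Both variants are sound [1].

We allow any *fair* policy of choosing nodes: on every infinite branch, each node in the worklist is eventually removed. The FIFO policy of [1] is fair. By König's lemma, the answer is UNSAT iff no branch is infinite or ends with an empty worklist. We call branches of these two kinds *surviving*.

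**Lemma 1.** *Let $L_0,L_1,\dots$ be the assignments on a surviving branch of* `propagate`*, the last one repeated if the branch is finite. For every node $s\subseteq t$ and every $n$, there is $m\ge n$ with $L_m(s)\subseteq L_n(t)$.*

*Proof.* If step $i$ removes the node, then $L_{i+1}(s)\subseteq L_i(t)$. This suffices when it happens for some $i\ge n$. Otherwise, let $i<n$ be the last such step. By fairness the node is never put back, so no step from $i$ on changes a variable of $t$. Hence $L_n(s)\subseteq L_i(t)=L_n(t)$. ∎

## 4 Termination of Noodlification

Let $\Gamma=\{0,1,2\}$, $\Omega=\Gamma\cup\{a,\diamond\}$, and $\Sigma=\Omega\cup\{\#\}$. The system $\mathcal E$ consists of the fuse $p\#z=rv$ and the engine

$$s_1\#s_2\#\cdots\#s_9\;=\;t_1\#t_2\#\cdots\#t_9,$$

whose blocks are as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
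| $s_j$ | $w$ | $x$ | $v$ | $v$ | $z$ | $y$ | $k$ | $k$ | $e$ |
| $t_j$ | $gw$ | $bbx$ | $dwv$ | $dcxv$ | $dwv$ | $aay$ | $py$ | $apy$ | $f$ |

Here $a$ and $\#$ are letters, and all other symbols are variables.

**Theorem 1.** *Fix either variant of the algorithm, any standard reduction, and any fair policy. It is undecidable whether the algorithm terminates on $\mathcal E$ with regular constraints given by minimal DFAs over $\Sigma$, even if the input is promised to be unsatisfiable.*

*This remains true if the algorithm also discards a vertex whenever no assignment under its languages gives the two sides of every equation equal lengths, or equal Parikh images.*

*Proof (sketch).* Blocks 1 and 2 generate, round by round, the encodings of inputs and of runs of a weighted automaton. Blocks 3–5 turn an inclusion between these languages into equality of the languages of $z$ and $v$. Blocks 6–8 are the system of Section 2, and block 9 balances the letter counts. The separators ensure that refining the engine produces exactly one child. The full proof is in Appendix A. ∎

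**Corollary 1.** *For any implementation as in Theorem 1, the set of refuted systems is undecidable. Moreover, no computable function of the input size bounds the number of steps on the inputs on which it terminates.*

*Proof.* On unsatisfiable inputs, termination is the same as refutation. A computable bound would decide termination by simulation. ∎

These statements concern the algorithm of [1]. They do not cover preprocessing that a solver may add, such as cutting equations at separators.

## 5 Stability Modulo Finite Monoids

The proof of Theorem 1 uses the way in which noodles split languages. We now remove this dependence. A *refinement rule* is any procedure that returns finitely many regular children satisfying (R1) and (R2).

The *coarsest rule* returns all maximal assignments satisfying (R1). To see that it is well defined, let $h$ be a morphism to a finite monoid that recognises $L(t)$ and all $L(x)$. Replacing each $L'(x)$ by $h^{-1}(h(L'(x)))$ preserves (R1). Thus every assignment satisfying (R1), regular or not, refines a maximal one, and the maximal ones are regular, finite in number, and computable. Applying this to singletons gives (R2).

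A language assignment $K$ is *stable modulo $h$* if it is feasible and $h(K(s))\subseteq h(K(t))$ for every node $s\subseteq t$. We call $\Phi$ *residually stable* if, for every morphism $h$ from $\Sigma^*$ to a finite monoid, some assignment refining the constraints of $\Phi$ is stable modulo $h$.

**Theorem 2.** *For every system $\Phi$ and every fair policy, the following are equivalent:*

1. *$\Phi$ is not residually stable;*
2. `propagate` *returns UNSAT with every refinement rule;*
3. `propagate` *returns UNSAT with the coarsest rule.*

The proof is in Appendix B. The central theorem of [1] says that exact stability amounts to satisfiability, so it is decidable. Its approximation by finite monoids behaves very differently.

**Theorem 3.** *Residual stability is undecidable, even for unsatisfiable systems over a two-letter alphabet. Hence so is termination of* `propagate` *with the coarsest rule.*

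Exact stability can always be achieved with singleton languages. Modulo finite monoids, the equations can instead force a variable to keep *every* word of its constraint. This lets us simulate language equations with regular constants; see Appendix C.

## 6 Pure Word Equations

A system is *pure* if $|\Sigma|\ge2$ and every variable that does not abbreviate a letter starts with the one-state automaton for $\Sigma^*$.

A *two-ended word* is either a finite word or a pair $(\alpha,\beta)$ of a right-infinite word $\alpha$ and a left-infinite word $\beta$. Two-ended words form a monoid under

$$u(\alpha,\beta)=(u\alpha,\beta),\qquad(\alpha,\beta)u=(\alpha,\beta u),\qquad(\alpha,\beta)(\alpha',\beta')=(\alpha,\beta').$$

A *two-ended solution* is a solution in this monoid in which letters stand for themselves.

**Theorem 4.** *Let $\Phi$ be pure, and fix a fair policy.*

1. *With the plain reduction,* `propagate` *returns UNSAT iff $\Phi$ has no two-ended solution.*
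2. *If $\Phi$ has a two-ended solution, then* `propagate` *does not return UNSAT with any standard reduction that only merges states, such as the simulation quotient.*
3. *The existence of a two-ended solution is decidable in PSPACE.*

The proof is in Appendix D.

*Example 1.* The equation $ax=xb$ has the two-ended solution $(a^\omega,{}^\omega b)$, so the algorithm of Theorem 4(1) diverges on it. The system $xab=bax\wedge xa=ax$ is not chain-free, but it is refuted. Indeed, it has no finite solution, and an infinite $x$ would have to begin with both $(ba)^\omega$ and $a^\omega$.

## 7 Related Work

The known termination results for this kind of algorithm are sufficient conditions. They cover the chain-free fragment [1,3] and the orderable fragment of Hague et al. [4], for which regular constraint propagation is complete. Examples of divergence appear in [1], and [4] gives constraints that propagation cannot refute even with cuts and Nielsen transformations. Przybocki and Barrett [12] partially characterise termination of Nielsen transformations under length information. We know of no earlier undecidability result or exact characterisation for stabilization. Word equations with length constraints were recently shown to be undecidable [13]; our systems contain no length constraints.

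We use two known undecidability theorems. One is Krob's theorem on tropical automata [6], in the form stated by Daviaud, Guillon and Merlet [7]. The other is the theorem of Jeż and Okhotin on unary language equations [8]. Encoding a state by the position of a cut in a block of letters is an idea from undecidability proofs for finite substitutions, such as that of Karhumäki and Lisovik [9]. The coarsest rule is a form of Conway's maximal factorisations [10].

Two-ended words are the well-known free profinite object for locally trivial semigroups, with an identity added [11]. We claim no novelty for solving equations over them. The contribution of Theorem 4 is that they describe the power of noodlification exactly.

## 8 Conclusion and Future Work

We have shown that, with regular constraints, termination of stabilization is undecidable, both for noodlification with standard reductions and for the coarsest refinement rule. For pure equations, with the full test and the plain reduction, refutation has a decidable algebraic description.

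We do not know whether the converse of Theorem 4(2) holds for the simulation quotient. We also leave open whether a single equation suffices in Theorem 1.

## A Proof of Theorem 1

### A.1 Encoding a Weighted Automaton

We reduce from the following undecidable problem [7, Theorem 1]. Given an automaton over $\{0,1\}$ with transition weights in $\{-1,1\}$, does every nonempty word have an accepting run of nonnegative total weight?

Add an isolated state that is initial and final. Then give every state a loop of weight $0$ on the letter $2$, and call the result $\mathcal M$. A word of $\Gamma^*$ is *bad* if it has no accepting run of nonnegative weight in $\mathcal M$. It is undecidable whether a bad word exists. If one does, padding with $2$'s gives bad words of every greater length.

Replace each transition with letter $\gamma$ and weight $\delta$ by a path of $2+\delta$ *edges* through fresh states. Label these edges by nonempty powers of $\gamma$ whose product is $\gamma^3$. A run of weight $\delta$ on $\gamma_1\cdots\gamma_n$ becomes a path with $2n+\delta$ edges labelled $\gamma_1^3\cdots\gamma_n^3$. Number all states $1,\dots,m-1$ and define

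$$\begin{aligned}
B&=\{a^{m-i}\gamma(a^m\gamma)^{\ell-1}a^j\mid\text{an edge from $i$ to $j$ has label }\gamma^\ell\},\\
C&=\{a^i\mid i\text{ is initial}\},\qquad D=\{a^{m-j}\diamond\mid j\text{ is final}\},\\
G&=\{(a^m\gamma)^3\mid\gamma\in\Gamma\},\\
W_n&=G^nG^*a^m\diamond,\qquad X_n=B^{2n}B^*D.
\end{aligned}$$

For $u=\gamma_1\cdots\gamma_n$, let $\langle u\rangle=(a^m\gamma_1)^3\cdots(a^m\gamma_n)^3a^m\diamond$. Then $W_n=\{\langle u\rangle\mid |u|\ge n\}$, and its shortest words are those with $|u|=n$.

**Lemma 2.** *If there is no bad word, then $W_n\subseteq CX_n$ for all $n$. If $u$ is bad and $|u|=n$, then $\langle u\rangle\notin CX_n$.*

*Proof.* In a word of $CB^\ell D$, all maximal blocks of $a$'s have length $m$ iff consecutive factors agree on the state between them. So $\langle u\rangle\in CB^\ell D$ iff $u$ has an accepting run of weight $\ell-2|u|$. Both claims follow. ∎

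### A.2 Stages of the Computation

Define $Y_n=a^{2n}(aa)^+$, $K_n=a^{2n+1}a^+$, $V_0=Z_0=\Omega^+$, and

$$Z_{n+1}=\Omega^*\diamond W_nV_n,\qquad V_{n+1}=Z_{n+1}\cap\Omega^*\diamond CX_nV_n.$$

By induction, $V_n$ and $Z_n$ are ideals of $\Omega^*$, and

$$V_{n+1}\subseteq Z_{n+1}\subseteq V_n\subseteq Z_n.\tag{1}$$

The input constraints, given by minimal DFAs, are

$$g\in G,\quad b\in B,\quad c\in C,\quad d\in\Omega^*\diamond,\quad p\in\{a,aa\},\quad r\in\{a\#,aa\#\},\quad f\in\Omega^+,$$

$$w\in W_0,\quad x\in X_0,\quad v\in V_0,\quad z\in Z_0,\quad y\in Y_0,\quad k\in K_0,\quad e\in\Omega^+.$$

No variable in a block of the engine can contain $\#$, so both equations and inclusions between its sides hold iff they hold block by block. Block 6 makes the system unsatisfiable.

Each side of each equation contains a variable that occurs at least twice in $\mathcal E$, so the inclusion graph has all four nodes. We call the engine node $s_1\#\cdots\#s_9\subseteq t_1\#\cdots\#t_9$ the *motor*, and the node $p\#z\subseteq rv$ the *trigger*. The motor has an edge to itself and an edge to the trigger.

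An automata assignment is *at stage $n$* if:

- $w,x,v,z,y,k,e$ have pointed automata for $W_n,X_n,V_n,Z_n,Y_n,K_n,\Omega^+$, respectively;
- the separators on the left of the motor have pointed automata for $\{\#\}$;
- all other variables have their input automata.

The input is at stage $0$. For $W_0$ and $X_0$, the minimal DFA is pointed because these languages are prefix-free.

**Lemma 3.** *At stage $n$, in both variants:*

1. *the test of the motor fails, and the tests of the two nodes other than the motor and the trigger pass;*
2. *if there is no bad word, the test of the trigger passes;*
3. *if there is a bad word of length $n-1$, the test of the trigger fails.*

*Proof.* (1) A shortest word on the left of the motor has sixth block $a^{2n+2}\notin aaY_n$. For the reverse engine node, $L(t_j)\subseteq L(s_j)$ holds for every $j$; blocks 3–5 use (1) and the fact that $V_n$ is an ideal. Finally, $L(rv)\subseteq L(p\#z)$ because $V_n\subseteq Z_n$.

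(2) By Lemma 2, $V_n=Z_n$.

(3) Let $u$ be bad of length $n-1$, and let $\sigma$ be a shortest word of $V_{n-1}$. Then $\zeta=\diamond\langle u\rangle\sigma$ is a shortest word of $Z_n$. Suppose that $\zeta\in\Omega^*\diamond CX_{n-1}V_{n-1}$. Its factor from $V_{n-1}$ is at least as long as $\sigma$, so some word of $\Omega^*\diamond CX_{n-1}$ is a prefix of $\diamond\langle u\rangle$. Words of $CX_{n-1}$ end with $\diamond$, and $\diamond\langle u\rangle$ contains $\diamond$ only as its first and last letter. Hence $\langle u\rangle\in CX_{n-1}$, contrary to Lemma 2. So $\zeta\notin V_n$, and $a\#\zeta$ is a shortest word of $L(p\#z)$ outside $L(rv)$. ∎

Suppose that all words accepted by a trimmed automaton contain the same number of $\#$'s. Then all paths from an initial state to a given state read the same number of $\#$'s, which we call the *level* of the state. Merging states of different levels changes the language.

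**Lemma 4.** *Refining the motor at stage $n$ gives exactly one child, and it is at stage $n+1$.*

*Proof.* Put $T_j=L(t_j)$. The reduced automaton $\mathcal B$ accepts $T_1\#\cdots\#T_9$. We claim that $\mathcal B$ is pointed and has exactly one $\#$-transition leaving each of the levels $0,\dots,7$.

The automaton of $g$ has one initial state. The last variable of each $t_j$ has a pointed automaton that does not accept $\epsilon$. So the claim holds after the plain reduction. Merging states of equal level and deleting states or transitions cannot increase any of the numbers in the claim. None of them can drop to zero, since the language is preserved.

For the minimal DFA, observe that the quotient $u^{-1}T_j$ is the same for all $u\in T_j$:

| $j$ | 1, 2 | 3, 4, 5, 9 | 6 | 7, 8 |
|---|---|---|---|---|
| $u^{-1}T_j$ | $\{\epsilon\}$ | $\Omega^*$ | $(aa)^*$ | $a^*$ |

The state reached by $u_1\#\cdots\#u_j$, with $u_i\in T_i$, therefore depends only on $j$. This proves the claim.

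In a noodle with nonempty pieces, the piece of the $j$-th separator must use the $j$-th $\#$-transition. This determines all the states $q_i$. The automata on the left are pointed, so no other choice remains. The piece of $s_j$ is pointed and accepts $L(s_j)\cap T_j$, and products of pointed automata are pointed.

The new languages of $w,x,y,e$ are clearly $W_{n+1},X_{n+1},Y_{n+1},\Omega^+$. By (1), those of $v$ and $z$ are $V_{n+1}$ and $Z_{n+1}$. That of $k$ is $K_n\cap a^{2n+2}a^+\cap a^{2n+3}a^+=K_{n+1}$. ∎

**Lemma 5.** *If the trigger is refined at some stage, then $L(p)$ is a singleton in every child.*

*Proof.* It suffices to show that no state of the reduced automaton for $rv$ is reached by both $a$ and $aa$. In the minimal DFA, these words have different quotients.

After the plain reduction, level $0$ consists of a path $q\xrightarrow{a}q'\xrightarrow{a}q''$ from the only initial state. Merging two of these states would allow arbitrarily many $a$'s before $\#$. Deleting any part of the path would lose the words beginning with $aa\#$. So this path remains the whole of level $0$. ∎

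### A.3 The Reduction

We show that the algorithm terminates iff there is a bad word.

Suppose that there is none. By Lemmas 3 and 4, only the motor is ever refined, and each vertex has exactly one child. The motor returns to the worklist whenever it is removed, because of its self-loop. So the algorithm runs forever.

Suppose that there is a bad word, and consider a surviving branch. Until the trigger is refined, the branch passes through stages $0,1,2,\dots$, and the motor stays in the worklist. If the trigger were never refined, fairness would make the stages grow without bound. Each refinement of the motor puts the trigger in the worklist, so the trigger would be tested at arbitrarily late stages. This contradicts Lemma 3(3).

So the trigger is refined. From then on, $L(p)$ is a singleton by Lemma 5, and $L(y)\subseteq(aa)^+$. By parity,

$$L(py)\cap L(apy)=\emptyset.$$

The motor is still in the worklist and is eventually removed. Its test fails, as is seen by putting the same shortest word of $L(k)$ in blocks 7 and 8. By (R1), any child would satisfy $L'(k)\subseteq L(py)\cap L(apy)$, so there is no child. Thus no branch survives, and the algorithm returns UNSAT.

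It remains to consider pruning. It can only shrink the tree when there is a bad word. When there is none, it never applies. At stage $n$, choose $\nu(p)=a$, $\nu(r)=a\#$, and $\nu(z)=\nu(v)\in V_n$, and choose the other variables except $e,f$ arbitrarily from their languages. Put $\nu(e)=\nu(t_1\cdots t_8)$ and $\nu(f)=\nu(s_1\cdots s_8)$. The two sides of each equation then have equal Parikh images. ∎

## B Proof of Theorem 2

(1 ⇒ 2) Suppose that some rule has a surviving branch $L_0,L_1,\dots$. The proof of Lemma 1 uses only (R1), so it applies. Given $h$, the decreasing finite sets $h(L_i(x))$ are all constant from some index $n$ on. For each node, Lemma 1 gives $m\ge n$ with

$$h(L_n(s))=h(L_m(s))\subseteq h(L_n(t)).$$

So $L_n$ is stable modulo $h$, and $\Phi$ is residually stable.

(2 ⇒ 3) The coarsest rule is a refinement rule.

(3 ⇒ 1) Call $L$ *alive* if the equations of $\Phi$ with the constraints $L$ are residually stable. It suffices to show that the coarsest refinement of an alive $L$ at a node $s\subseteq t$ has an alive child.

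Suppose that none of the children $L^1,\dots,L^\ell$ is alive, as witnessed by morphisms $h_1,\dots,h_\ell$. Let $h$ be the product of these with a morphism recognising $L(t)$. Take $K$ that refines $L$ and is stable modulo $h$. Then $h(K(s))\subseteq h(K(t))\subseteq h(L(t))$, and so $K(s)\subseteq L(t)$.

The assignment equal to $K$ on the variables of $s$ and to $L$ elsewhere thus satisfies (R1). Hence $K$ refines some $L^i$. But $K$ is stable modulo $h_i$, a contradiction. ∎

## C Proof of Theorem 3

Jeż and Okhotin [8] show that solvability is undecidable for finite systems $S$ of equations $X=YZ$ and $X=R$, where the unknowns are subsets of $a^*$ and the constants $R\subseteq a^*$ are regular.

Call a set $E$ of unknowns *consistent* if, in each equation, both sides or neither side contain an unknown from $E$ or an empty constant. Let $S_E$ consist of the equations in which neither side does. If $S$ is solvable, then some consistent $E$ makes $S_E$ solvable in nonempty languages. Conversely, any solution of such an $S_E$ extends to a solution of $S$ by making the unknowns of $E$ empty.

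It therefore suffices to construct, from a system $S$ with nonempty constants, an unsatisfiable $\Phi$ such that:

- **(a)** if $S$ has a solution in nonempty languages, then $\Phi$ is residually stable;
- **(b)** if $\Phi$ is residually stable, then $S$ has a solution.

*Construction.* Let $\Sigma=\{a,b\}$. Read the equations of $S$ as word equations, with the unknowns constrained to $a^*$ and each constant $R$ replaced by a variable $u_R\in R$. Take a variable $z\in\Sigma^*$, and for each $c\in\Sigma$ add

$$y_cp_cc=y_cp_c,\qquad p_cz=z,\qquad y_c\in(cc)^*,\quad p_c\in\{\epsilon,c\}.$$

For each constant $R$, put $C=Rb$ and add

$$z=m_Rv_R,\qquad m_Rw_R=w_R,\qquad u_Rbw_R=w_R,$$

$$m_R\in C^*,\qquad v_R\in\Sigma^*\setminus C\Sigma^*,\qquad w_R\in\Sigma^*.$$

Finally, add $xe=x$ for every variable $x$ introduced so far, where $e\in\{\epsilon\}$. Every variable now occurs at least twice, so each equation gives both nodes. The equation $y_cp_cc=y_cp_c$ makes $\Phi$ unsatisfiable.

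*Proof of (a).* Fix $h$. Give the unknowns of $S$ their solution, and put $K(y_c)=c^{2n}(cc)^*$ and $K(w_R)=C^nC^*$. Give every other variable its whole constraint.

Since $\Sigma^*=C^*(\Sigma^*\setminus C\Sigma^*)$, all equations hold exactly, except those of two forms. They require

$$h(c^{2n+1}c^*)=h(c^{2n}c^*)\quad\text{and}\quad h(C^{n+1}C^*)=h(C^nC^*).$$

Both hold for large $n$, because a decreasing sequence of finite sets is eventually constant.

*Proof of (b).* Fix $N$. Let $h$ record the parity of the length of a word and its prefix of length $N$, or the whole word if it is shorter. Let $K$ refine the constraints and be stable modulo $h$.

By parity, $K(p_c)$ is not a singleton, so it equals $\{\epsilon,c\}$. Hence $h(cK(z))\subseteq h(K(z))$ for both letters $c$. It follows that every word of length at most $N$ is a prefix of some word of $K(z)$.

Let $r\in R$ with $|r|<N$. Some word of $K(z)$, and hence some word of $K(m_R)K(v_R)$, begins with $rb$. No word of $K(v_R)$ begins with $rb$, so the factor from $K(m_R)$ is nonempty. That factor lies in $(Rb)^+$ and so begins with $rb$ itself.

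By $m_Rw_R=w_R$, some word of $K(w_R)$ begins with $rb$. By $u_Rbw_R=w_R$, so does some word of $K(u_R)\,b\,K(w_R)$. Since $K(u_R)\subseteq a^*$, we get $r\in K(u_R)$.

Thus $K(u_R)$ agrees with $R$ on words shorter than $N$. Each such word is alone in its $h$-class, so $K$ solves $S$ on words shorter than $N$. These truncated solutions, for all $N$, form an infinite, finitely branching tree under truncation. An infinite branch gives a solution of $S$. ∎

## D Proof of Theorem 4

### D.1 Simple Languages

A language $L$ is *thick* with *ends* $(\lambda,\rho)$ if

$$\lambda J\rho\subseteq L\subseteq\lambda\Sigma^*\cap\Sigma^*\rho$$

for some ideal $J$. As $|\Sigma|\ge2$, the ends are the longest common prefix and the longest common suffix of $L$. A language is *simple* if it is thick or has at most one word.

For thick $L$, let $\overline L$ consist of $L$ and all pairs $(\alpha,\beta)$ such that $\alpha$ begins with $\lambda$ and $\beta$ ends with $\rho$. For other simple $L$, let $\overline L=L$.

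**Lemma 6.** *If $K$ and $L$ are simple, so are $KL$, $K\cap L$, and $L\setminus\{\epsilon\}$. Moreover, $\overline{KL}=\overline K\,\overline L$, and $K\subseteq L$ implies $\overline K\subseteq\overline L$.*

*Proof.* Let $K$ and $L$ be thick with ends $(\lambda,\rho)$ and $(\lambda',\rho')$ and ideals $J$ and $J'$.

- $KL$ is thick with ends $(\lambda,\rho')$ and ideal $J\rho\lambda'J'$.
- For a word $u$, the languages $uK$ and $Ku$ are thick with ends $(u\lambda,\rho)$ and $(\lambda,\rho u)$.
- If $K\cap L\ne\emptyset$, then $\lambda,\lambda'$ are comparable as prefixes and $\rho,\rho'$ as suffixes. The intersection is thick with the longer ends and the ideal $J\cap J'$.
- Removing $\epsilon$ only requires replacing the ideal by its intersection with $\Sigma^+$.
- If $K\subseteq L$, the ends of $K$ extend those of $L$.

The claims follow, the remaining cases being trivial. ∎

Call an $\epsilon$-free automaton *simple* if it has one initial state and all languages $L(q,q')$ and $L(q,F)$ are simple, where $F$ is its set of final states. The input automata of a pure system are simple.

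**Lemma 7.** *Noodlification with the plain reduction preserves simplicity of automata.*

*Proof.* Consider the plain reduction of a concatenation of simple automata $\mathcal A_1,\dots,\mathcal A_\ell$, with initial states $\iota_i$ and final sets $F_i$. Languages between states of one $\mathcal A_i$ are unchanged. For $q$ in $\mathcal A_i$ and $q'$ in $\mathcal A_j$ with $i<j$, the new language $L(q,q')$ is

$$L(q,F_i)\,L(\mathcal A_{i+1})\cdots L(\mathcal A_{j-1})\,\bigl(L(\iota_j,q')\setminus\{\epsilon\}\bigr).$$

The language from $q$ to the new final states is $L(q,F_i)L(\mathcal A_{i+1})\cdots L(\mathcal A_\ell)$. All these are simple by Lemma 6.

Pieces and their products have one initial state, and their final set is a product of singletons and original final sets. So their languages are intersections of simple ones. Trimming does not change these languages for the states that remain. ∎

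### D.2 A Two-Ended Solution Prevents Refutation

Let $\mu$ be a two-ended solution, and let $o_k$ be a word containing every word of length $k$. If $\mu(x)$ is finite, put $\mu_k(x)=\mu(x)$. If $\mu(x)=(\alpha,\beta)$, let $\mu_k(x)$ consist of the first $k$ letters of $\alpha$, then $o_k$, then the last $k$ letters of $\beta$.

For every term $u$ and simple language $L$, the following are equivalent:

- $\mu(u)\in\overline L$;
- $\mu_k(u)\in L$ for all large $k$;
- $\mu_k(u)\in L$ for infinitely many $k$.

This is trivial if $\mu(u)$ is finite. Otherwise, $\mu_k(u)$ agrees with $\mu(u)$ on $k$ letters at each end and contains $o_k$ between them, and $o_k$ lies in any given ideal for large $k$.

Consider first the plain reduction. We find a surviving branch on which $\mu(x)\in\overline{L(x)}$ for all $x$. This invariant holds at the root. When $s\subseteq t$ is refined, Lemma 6 gives $\mu(s)=\mu(t)\in\overline{L(t)}$. So, for large $k$, the assignment $\mu_k$ is under $L$ and satisfies $\mu_k(s)\in L(t)$. By (R2), one child has infinitely many $\mu_k$ under it, and that child satisfies the invariant.

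Now let the reduction also merge states. A *homomorphism* of automata is a map of states that preserves transitions, initial states, and final states. Along the actual branch, maintain simple automata $\mathsf{Aut}^\circ(x)$ that satisfy the invariant and have homomorphisms to $\mathsf{Aut}(x)$.

When the algorithm refines a node, refine $\mathsf{Aut}^\circ$ at the same node with the plain reduction, and choose a noodle as above. That choice did not use the outcome of the test. Homomorphisms pass through concatenation, plain reduction, and products, and merging is itself a homomorphism. The chosen noodle therefore maps to an actual noodle, and the new automata $\mathsf{Aut}^\circ(x)$ map to those of the corresponding child. In particular, that child is feasible. This proves part 2 and one direction of part 1.

### D.3 A Surviving Branch Gives a Two-Ended Solution

Let $L_0,L_1,\dots$ be a surviving branch with the plain reduction. By Lemma 7, all its languages are simple.

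Fix a letter $a$. To each decreasing sequence of nonempty simple languages we assign a two-ended word, its *limit*. If the sequence is eventually $\{u\}$, the limit is $u$. Otherwise all its members are thick, and their ends grow to finite or infinite words $\lambda$ and $\rho$. The limit is then $(\lambda a^\omega,{}^\omega a\rho)$, where the padding is omitted for an infinite end.

The proof of Lemma 6 shows that the limit of a termwise product is the product of the limits. It also shows that two sequences have the same limit if every member of each contains some member of the other.

Let $\mu(x)$ be the limit of $(L_n(x))_n$. Then

$$\mu(x)\in\overline{L_n(x)}\quad\text{for all }x\text{ and }n.\tag{2}$$

By Lemma 1, $\mu$ solves every equation that has both of its nodes in the graph.

Let $s_1\subseteq t_1,\dots,s_\ell\subseteq t_\ell$ be the other nodes, in the order in which their equations were removed. A variable of $t_i$ occurs on the left only of nodes $s_j\subseteq t_j$ with $j<i$. By induction on $i$, the $i$-th node enters the worklist finitely often, and the languages of the variables of $t_i$ are eventually constant.

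We repair $\mu$ for $i=\ell,\dots,1$. Choose $n$ from which on those languages are constant. By (2) and Lemmas 1 and 6, $\mu(s_i)\in\overline{L_n(t_i)}$. By Lemma 6, we can factor $\mu(s_i)$ into elements of the sets $\overline{L_n(x)}$, for the successive variables $x$ of $t_i$. Redefine $\mu$ on these variables accordingly.

The variables of $t_i$ are distinct, and they occur neither in $s_i$ nor in the equations already handled. So the $i$-th equation now holds, the equations already handled still hold, and (2) is preserved. The result is a two-ended solution, which completes part 1.

### D.4 Deciding Two-Ended Solvability

Guess which variables are infinite, and write their values as $(\alpha_x,\beta_x)$. Keep the equations without infinite variables. Reject if some equation has infinite variables on exactly one side.

Every other equation is equivalent to a pair of equations, one for each end. The first is $u\alpha_x=u'\alpha_{x'}$, where $x,x'$ are the first infinite variables of the two sides and $u,u'$ are the terms before them. The second is symmetric, involves only the $\beta$'s, and is treated in the same way.

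In $u\alpha_x=u'\alpha_{x'}$, guess which of $u,u'$ is a prefix of the other. If it is $u$, introduce a fresh finite variable $d$, and replace the equation by $u'=ud$ and $\alpha_x=d\alpha_{x'}$. First do this for equations with $x\ne x'$, each time eliminating $\alpha_x$ by substitution. An elimination adds at most one symbol to each side of the other equations. Then do it for the remaining equations, which leaves conditions of the form $\alpha_x=d\alpha_x$.

For nonempty $d$, such a condition says that $\alpha_x=d^\omega$. Two nonempty words have the same infinite power iff they commute. So the conditions on $\alpha_x$ can be met iff their words $d$ commute pairwise, and we replace them by these commutation equations.

The result is an ordinary system of word equations of polynomial size, whose satisfiability is in PSPACE [5]. This proves part 3. ∎
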